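\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Maximal number of sign changes of the density correlation\\ in Gaussian block band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louis showed that the mesoscopic density correlation of a two-dimensional random band matrix changes sign a logarithmic number of times. We ask how many sign changes are possible in an arbitrary geometry. For complex Gaussian matrices made of $n\geqslant2$ weakly coupled blocks, we show that the leading term of the correlation changes sign fewer than $\sqrt n-1$ times, and that this bound is asymptotically attained. If one only counts oscillations at least $n^{-a}$ times as large as the Wigner--Dyson correlation, for fixed $a\geqslant0$, the maximum is asymptotic to $(1+2a)\pi^{-2}\log^2n$. At the centre of the spectrum, a square-root bound holds for every stochastic variance profile.
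\end{abstract}

\section{Introduction}

The geometry of a disordered conductor can be encoded in the variance profile of a random matrix. Let $S$ be a symmetric $N\times N$ matrix with $0\leqslant S_{xy}\leqslant1/M$ whose rows sum to one. Let $H$ be the centred complex Hermitian Gaussian matrix with
\[
\E H_{xy}H_{x'y'}=S_{xy}\delta_{xy'}\delta_{yx'}.
\]
A band matrix of width $W$ on a $d$-dimensional torus of side $L$ has $N=L^d$ and $M\asymp W^d$. Fix a smooth function $\phi\geqslant0$ of integral one, supported in $[-1,1]$, and put
\[
Y^\eta(E):=\Tr\phi^\eta(H-E),\qquad\phi^\eta(E):=\eta^{-1}\phi(E/\eta),\qquad\langle X;Y\rangle:=\E XY-\E X\,\E Y.
\]

To allow for an arbitrary geometry we use a block model. A \emph{Laplacian on $n$ sites} is a real symmetric $n\times n$ matrix $\Delta$ with non-positive off-diagonal entries and zero row sums. We attach $M$ indices to each site, so that $N=nM$, and set
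\[
S_{xy}=M^{-1}(1-\gamma\Delta)_{ij}\qquad\text{for $x$ in block $i$ and $y$ in block $j$},
\]
with a coupling constant $\gamma>0$. We fix $E\in(-2,2)$ and assume that
\begin{equation}\label{hyp}
\gamma\|\Delta\|\leqslant1/2,\qquad n\leqslant M^{c_0},\qquad M^{-c_0}\leqslant\eta\leqslant\omega/4,\qquad\omega\leqslant c_*,
\end{equation}
where $c_0>0$ is a small absolute constant and $c_*>0$ depends on $E$. We introduce
\[
b:=\frac{\omega}{\gamma\sqrt{4-E^2}},\qquad\mathcal S_\Delta(b):=\Tr\frac1{(\Delta+ib)^2},\qquad\Theta_\Delta(b):=b^2\re\mathcal S_\Delta(b).
\]
As we check in Section~\ref{calc}, the correlation then satisfies
\begin{equation}\label{corr}
2\pi^2\omega^2\,\langle Y^\eta(E);Y^\eta(E+\omega)\rangle=\Theta_\Delta(b)+O\Big(n\omega+\frac{n\eta}{\omega}+M^{-c_0}\Big).
\end{equation}
A single block gives the Wigner--Dyson value $\Theta_\Delta=-1$.

Formulas of this type were predicted by Altshuler and Shklovskii \cite{AS} and proved for band matrices by Erd\H os and Knowles \cite{EK1,EK2}. In dimension $2$ the main term cancels when the trace is replaced by an integral. The sign is then decided by finer effects, such as the shape of the profile \cite{EK1} or, according to the physics literature, weak localization \cite{KL} and topology \cite{KY}. Louis \cite{Lo} evaluated the sum $\re\sum_{v\in\mathbb Z^2}(|v|^2+ib)^{-2}$ associated with the square torus. She found that it oscillates, deduced that the correlation changes sign $O(\log(L/W))$ times, and asked whether other systems oscillate too.

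We determine how far this phenomenon can go. Let $Z(n)$ be the largest number of sign changes of $\Theta_\Delta$ on $(0,\infty)$ among all Laplacians on $n$ sites. The only earlier general bound that we know of is $Z(n)\leqslant n-1$. It follows from the Hawaii conjecture, proved by Tyaglov \cite{Ty}, because $2\re\mathcal S_\Delta=(P'/P)'$ for $P(b)=\det(b^2+\Delta^2)$.

Very small oscillations are hidden by the error in \eqref{corr} unless $M$ is very large, so we also consider a second count. A function has $k$ sign changes \emph{of amplitude $\delta$} if there are points $b_0<\dots<b_k$ at which its sign alternates and its modulus is at least $\delta$. Let $Z_a(n)$ be the largest number of sign changes of amplitude $n^{-a}$ of $\Theta_\Delta$. Finally, let $\Delta_0$ be the translation invariant Laplacian on the ring $\mathbb Z/n\mathbb Z$ with symbol $n|\sin(q/2)|$. Its couplings decay like the inverse square of the distance, as for the critical power-law band matrices of \cite{MF}.

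\begin{theorem}\label{Th}
(i) For every $n\geqslant2$ we have $Z(n)<\sqrt n-1$. As $n\to\infty$,
\[
Z(n)=(1+o(1))\sqrt n.
\]
(ii) For every fixed $a\geqslant0$, as $n\to\infty$,
\[
Z_a(n)=\Big(\frac{1+2a}{\pi^2}+o(1)\Big)\log^2n.
\]
This asymptotic value is reached by translation invariant Laplacians on the ring whose couplings are uniformly $1+o(1)$ times those of $\Delta_0$, although $\Theta_{\Delta_0}$ is negative everywhere.
\end{theorem}

For instance, $\Theta_\Delta$ can only take a positive value if there are at least ten blocks. Ten suffice: the complete graph with spectrum $0,1,\dots,1$ has $\re\mathcal S_\Delta(1/\sqrt3)=3/8$. The oscillations on the square torus are damped like $e^{-\pi\sqrt{2b}}$ \cite{Lo}. By contrast, (ii) with $a=0$ gives of order $\log^2n$ oscillations, each at least as strong as the Wigner--Dyson repulsion.

Corollary~\ref{centre} gives a square-root bound at $E=0$ for every profile $S$, without block structure or weak coupling. For band matrices it reads $O((L/W)^{d/2})$. Corollary~\ref{actual} transfers lower bounds to the covariance itself. All our upper bounds concern the leading term, and say nothing about oscillations smaller than the error term.

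The bound in (i) comes from a sharp inequality for rational self-maps of a half-plane, Proposition~\ref{upper}. Its proof uses the curves on which such a map is real, which were exploited for other purposes by Eremenko and Gabrielov \cite{EG}. The exponent $1/2$ parallels Bernstein's classical theorem that an equal-weight quadrature of degree $K$ on an interval needs of order $K^2$ nodes.

Our extremal examples have long-range couplings or blocks of unequal sizes. We do not know the largest number of sign changes for equal blocks with nearest-neighbour couplings on a two-dimensional lattice.

\section{Calculation of the number of sign changes}\label{calc}

For a general profile $S$ and $E_j=-2\cos\theta_j$ with $\theta_j\in(0,\pi)$, let
\[
\mathcal R(E_1,E_2):=\frac{r(\theta_2-\theta_1)+r(\theta_2+\theta_1)}{8\pi^2\sin\theta_1\sin\theta_2},\qquad r(\theta):=\re\Tr\frac{e^{i\theta}S}{(1-e^{i\theta}S)^2}.
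\]
Fix $\kappa>0$ and put $\omega_*:=\min_\pm|E_1\pm E_2|$. If $|E_j|\leqslant2-\kappa$, $N/M\leqslant M^{c_0}$ and $M^{-c_0}\leqslant\eta\leqslant\min(\omega_*,\kappa)/4$, then
\begin{equation}\label{general}
\langle Y^\eta(E_1);Y^\eta(E_2)\rangle=\mathcal R(E_1,E_2)+O\Big(\frac NM\frac{\eta}{\omega_*^3}+M^{-c_0}\Big).
\end{equation}
Since we need this relation for arbitrary $S$, we prove it in the appendix.

To obtain \eqref{corr}, take $E_1=E$ and $E_2=E+\omega$, so that $\omega_*=\omega$ if $c_*$ is small. The non-zero eigenvalues of $S$ are the numbers $1-\gamma\lambda\in[1/2,1]$, with $\lambda$ in the spectrum of $\Delta$. Hence $r(\theta_2+\theta_1)=O(n)$. Put $w=-\log(1-\gamma\lambda)-i(\theta_2-\theta_1)$ and $w_0=\gamma(\lambda-ib)$. Then $w=w_0+O(|w_0|^2)$ and $|w|\asymp|w_0|\geqslant c\omega$, so
\[
\frac{e^{-w}}{(1-e^{-w})^2}=w^{-2}+O(1)=w_0^{-2}+O(1/\omega).
\]
Summing over $\lambda$ gives \eqref{corr}.

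We call a measure $\mu$ \emph{admissible} if it is positive, has finite support in $[0,\infty)$, and satisfies $\mu(\{0\})\geqslant1$. We write $|\mu|$ for its mass. The eigenvalue counting measure of a Laplacian on $n$ sites is admissible, with mass $n$. Define
\[
\mathcal S_\mu(b):=\int\frac{\rd\mu(\lambda)}{(\lambda+ib)^2},\qquad F(b):=\int\frac{b\,\rd\mu(\lambda)}{b^2+\lambda^2},\qquad\Phi(t):=\log F(e^t).
\]
Then $\re\mathcal S_\mu=F'$ on $(0,\infty)$. The function $F$ is real, odd and rational. It maps each of the half-planes $\pm\re b>0$ into itself, since $2b/(b^2+\lambda^2)=(b+i\lambda)^{-1}+(b-i\lambda)^{-1}$. Moreover,
\begin{equation}\label{X}
X(t):=t+\Phi(t)\ \text{ is non-decreasing},\qquad X(-\infty)=\log\mu(\{0\}),\qquad X(+\infty)=\log|\mu|.
\end{equation}
We shall also use $g(t):=\log\coth(|t|/2)$, whose integral over $\mathbb R$ is $\pi^2/2$.

Part (i) of the theorem is proved in Subsection~\ref{sub1} and part (ii) in Subsection~\ref{sub2}.

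\subsection{Arbitrary amplitude}\label{sub1}

\begin{proposition}\label{upper}
If $\mu$ is admissible and $\re\mathcal S_\mu$ changes sign exactly $k>0$ times on $(0,\infty)$, then
\[
|\mu|>(k+1)^2\,\mu(\{0\}).
\]
\end{proposition}

\begin{proof}
Normalise $\mu(\{0\})=1$ and put $K=k+1$. Since $F'<0$ near $0$ and near $\infty$, the number $k$ is even. It suffices to prove $|\mu|\geqslant K^2$, because the sign changes persist when the restriction of $\mu$ to $(0,\infty)$ is multiplied by a factor slightly below one. We shall compare $F$ with a function whose $k$ positive critical points have merged.

\medskip\noindent\emph{Step 1: reduction of the degree.}
Let $c_1<\dots<c_k$ be the points where $F'$ changes sign, and let $\Pi(x)=\prod_j(x+c_j^2)$. Let $\sigma$ be the image of $\mu|_{(0,\infty)}$ under $\lambda\mapsto\lambda^2$, divided by $\Pi$. If $\sigma$ has more than $k/2$ atoms, replace it by its Gauss quadrature with $k/2$ nodes, and change $\mu$ accordingly.

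The quadrature has positive nodes and weights and is exact up to degree $k-1$. Applied to $\Pi(x)/(x+c_j^2)$, this shows that each $F(c_j)$ is unchanged. Applied to $\Pi-Q^2$, where $Q$ is the monic polynomial vanishing at the nodes, it shows that $|\mu|$ decreases by $\int Q^2\rd\sigma$.

We still have $F(0+)>F(c_1)<F(c_2)>\dots<F(c_k)>F(\infty)$. So the new $F$ has at least $k$ positive critical points, and as many negative ones. Its degree is at most $K$, and a rational function of degree $d$ has $2d-2$ critical points. Hence $F$ has degree $K$ and all its critical points are real and simple. We again call the positive ones $c_1<\dots<c_k$, and put $c_0=0$ and $c_K=\infty$.

\medskip\noindent\emph{Step 2: the inverse branches.}
Let $x_j=\log F(c_j)$, with $x_0=+\infty$ and $x_K=-\infty$. For $0\leqslant j\leqslant k$ let $I_j$ be the open interval between $x_j$ and $x_{j+1}$. Put
\[
J_j=(-\infty,x_j]\quad(j\text{ odd}),\qquad J_j=[x_j,\infty)\quad(j\text{ even}),
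\]
so that $J_0=J_K=\emptyset$ and $\mathbb R$ is the disjoint union of $J_j$, $I_j$ and $J_{j+1}$. Let $\Sigma=\{w=x+iy:0<y<\pi/2\}$. The critical values of $F$ are real. Therefore the solution $\beta_j:I_j\to(c_j,c_{j+1})$ of $F(\beta_j(w))=e^w$ continues analytically to $\Sigma$ and continuously to its closure. It maps $\Sigma$ into one of the two open quadrants of the right half-plane, and the upper edge of $\Sigma$ into the imaginary axis.

Let $1\leqslant j\leqslant k$. Near $x_j$, the functions $\beta_{j-1}$ and $\beta_j$ are the two branches at the simple critical point $c_j$. At interior points of $J_j$ close to $x_j$ they are thus non-real and conjugate. They remain non-real on the whole interior of $J_j$. Otherwise the simple arc traced by one of them until its first return to the real axis would bound, together with a real segment, a domain in the right half-plane on whose boundary $\im F=0$. This contradicts the maximum principle. As $F$ has no non-real critical point, both branches are analytic across the interior of $J_j$, and near that set
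\begin{equation}\label{glue}
\beta_{j-1}(w)=\overline{\beta_j(\bar w)}.
\end{equation}
In particular $\beta_j$ is real only on the closure of $I_j$, where its values lie in $[c_j,c_{j+1}]$. So $\beta_0,\dots,\beta_k$ are distinct, and they are all the $K$ inverse branches.

Let $V_j=\frac2\pi|\arg\beta_j|$. This function is harmonic on $\Sigma$, takes values in $[0,1]$, and equals $1$ on the upper edge. On the lower edge it equals $f_j+f_{j+1}$, where $f_0=f_K=0$ and
\[
f_j:=V_j\mathbf 1_{J_j}=V_{j-1}\mathbf 1_{J_j}\geqslant0\qquad(1\leqslant j\leqslant k).
\]
By \eqref{glue},
\begin{equation}\label{normal}
\partial_yV_{j-1}+\partial_yV_j=0\quad\text{in the interior of }J_j.
\end{equation}

\medskip\noindent\emph{Step 3: a formula for the mass.}
For real $x$ we have
\[
\Big|\frac{F(b)+e^x}{F(b)-e^x}\Big|=\prod_{j=0}^k\Big|\frac{b+\overline{\beta_j(x)}}{b-\beta_j(x)}\Big|,
\qquad\text{and}\qquad
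\int_0^\infty\log\Big|\frac{b+\bar\beta}{b-\beta}\Big|\frac{\rd b}b=\pi\Big(\frac\pi2-|\arg\beta|\Big)
\]
for $\re\beta>0$. It follows that
\[
\sum_{j=0}^k\big(1-V_j(x)\big)=\frac2{\pi^2}\int_{\mathbb R}g(\Phi(t)-x)\,\rd t.
\]
Integrate over $|x|\leqslant T$. The right side becomes $\int[\Gamma(\Phi(t)+T)-\Gamma(\Phi(t)-T)]\rd t$, where $\Gamma$ is the distribution function of the probability density $2g/\pi^2$. With $-t$ in place of $\Phi(t)$ this integral would be $2T$. By \eqref{X} and dominated convergence it is therefore $2T+X(+\infty)-X(-\infty)+o(1)$ as $T\to\infty$. The left side becomes
\[
\sum_{j=0}^k\big|I_j\cap[-T,T]\big|+2\sum_{j=1}^k\int_{J_j\cap[-T,T]}(1-f_j)\,\rd x.
\]
The closures of the $I_j$ cover $\mathbb R$, so
\begin{equation}\label{mass}
\log|\mu|\geqslant2\sum_{j=1}^k\int_{J_j}(1-f_j)\,\rd x.
\end{equation}

Now put $\zeta=(1-b)/(1+b)$ and $F^*=(1+\zeta^K)/(1-\zeta^K)$. Then $F^*\sim1/(Kb)$ at $0$ and $F^*\sim K/b$ at $\infty$. The equation $F^*=e^w$ reads $\zeta^K=\tanh(w/2)$. Let $J_j^*=J_j-x_j$, and let $V^*(\zeta)=\frac2\pi|\arg b|$ on the closed upper half of the unit disc. For $x\in J_j^*$ put
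\[
f_j^*(x)=V^*\big(e^{i\pi j/K}|\tanh(x/2)|^{1/K}\big).
\]
For $x\ne0$, the equation $F^*=e^x$ has one real solution, and one conjugate pair of solutions for each $j\in\{1,\dots,k\}$ with $x\in J_j^*$. The same computation, applied to $F^*$, thus gives the equality
\begin{equation}\label{massstar}
\log K^2=2\sum_{j=1}^k\int_{J_j^*}(1-f_j^*)\,\rd x.
\end{equation}

\medskip\noindent\emph{Step 4: comparison.}
Let $\tilde f_j(x)=f_j(x+x_j)$ and $\tilde f_0=\tilde f_K=0$. By \eqref{mass} and \eqref{massstar}, it remains to show that $\tilde f_j\leqslant f_j^*$ on $J_j^*$.

Let $\tilde V_j$ be the bounded harmonic function on $\Sigma$ equal to $1$ on the upper edge and to $\tilde f_j+\tilde f_{j+1}$ on the lower edge. The Poisson kernel of the lower edge is $\sin2y/(\pi(\cosh2x-\cos2y))$, and its $y$-derivative at $y=0$ is $1/(\pi\sinh^2x)$. For $x$ in the interior of $J_j^*$ we therefore have
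\[
\partial_y\tilde V_j(x)-\partial_yV_j(x+x_j)=\frac1\pi\int\tilde f_{j+1}(x')\Big(\frac1{\sinh^2|x-x'|}-\frac1{\sinh^2(|x-x'|+|I_j|)}\Big)\rd x'\geqslant0.
\]
In the same way $\partial_y\tilde V_{j-1}(x)\geqslant\partial_yV_{j-1}(x+x_j)$. Together with \eqref{normal}, this gives
\begin{equation}\label{sub}
\partial_y\tilde V_{j-1}+\partial_y\tilde V_j\geqslant0\quad\text{in the interior of }J_j^*.
\end{equation}

Divide the upper half-disc into the sectors $\pi j/K<\arg\zeta<\pi(j+1)/K$, for $0\leqslant j\leqslant k$. Identify the $j$th sector with $\Sigma$ by $\tanh(w/2)=\zeta^K$ if $j$ is even, and by $\tanh(w/2)=\bar\zeta^K$ if $j$ is odd. Define $\tilde V(\zeta)=\tilde V_j(w)$ there.

For $1\leqslant j\leqslant k$, the ray $\arg\zeta=\pi j/K$ corresponds to $J_j^*$ from both sides, and both definitions give the value $\tilde f_j$ on it. By \eqref{sub}, the two normal derivatives pointing away from this ray have a non-negative sum. Hence $\tilde V$ is subharmonic in the half-disc. It is bounded by $1$ and vanishes on the diameter. Since $V^*$ is the harmonic measure of the semicircle, the maximum principle gives $\tilde V\leqslant V^*$. On the rays this says that $\tilde f_j\leqslant f_j^*$.
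\end{proof}

\begin{corollary}\label{centre}
For every symmetric stochastic matrix $S$ with entries at most $1/M$, the function $\omega\mapsto\mathcal R(0,\omega)$ changes sign at most $\sqrt{n_*}-1$ times on $(0,2)$, where
\[
n_*:=\Tr\frac{4S^2}{(1+S^2)^2}\leqslant\min(\operatorname{rank}S,\ 4N/M).
\]
\end{corollary}

\begin{proof}
Write $\omega=2\sin\theta$ and $b=\tan\theta$. To each eigenvalue $s$ of $S$ associate $\lambda_s=(1-s^2)/(1+s^2)$. Then
\[
r(\theta)+r(\pi+\theta)=\re\sum_s\frac{4s^2e^{2i\theta}}{(1-s^2e^{2i\theta})^2}=(1+b^2)\re\sum_s\frac{1-\lambda_s^2}{(\lambda_s+ib)^2}.
\]
The measure $\sum_s(1-\lambda_s^2)\delta_{\lambda_s}$ has mass $n_*$, and it is admissible because $1$ is an eigenvalue of $S$. Proposition~\ref{upper} applies. The last inequality uses $\Tr S^2\leqslant N/M$.
\end{proof}

The measure associated with $KF^*$ does not have integer weights in general, so it does not come from a spectrum. The next proposition shows that this restriction costs nothing asymptotically.

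\begin{proposition}\label{lower}
Let $0<\epsilon<1/100$ and $K=\lfloor(1-4\epsilon)\sqrt n\rfloor$. For all large $n$ there are numbers $0=\lambda_1<\dots<\lambda_n$ such that $\re\sum_j(\lambda_j+ib)^{-2}$ changes sign at least $K-2$ times on $(0,\infty)$.
\end{proposition}

\begin{proof}
We construct $P(b)=\mathrm{const}\cdot\prod_j(b^2+\lambda_j^2)$ so that it agrees with an exponential to high order at $b=1$. The constants $c,C$ may depend on $\epsilon$.

\medskip\noindent\emph{Step 1: a continuous model.}
Put $\ell=\lceil\epsilon K\rceil$, $z=b+\epsilon$, $z_0=1+\epsilon$ and $A=n/(z_0K+\ell/2)$. For large $n$ we have $A\geqslant(1+5\epsilon)(K+\ell)$. Define
\[
\psi(z)=\frac z{z+\ell}\Big(\frac{z-z_0}{z+z_0}\Big)^K,\qquad G(z)=A\frac{1-\psi(z)}{1+\psi(z)}-\frac{K+\ell}{z+1-\epsilon}.
\]
The function $G$ has no pole in $\re z\geqslant0$, and $G\sim(n-K-\ell)/z$ at infinity. Write $\rho(y)=\re G(iy)=\rho_1(y)-\rho_2(y)$, according to the two terms of $G$. Then
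\[
\rho_1=\frac{A\ell^2}{(\ell^2+y^2)|1+\psi(iy)|^2}\geqslant\frac A{(1+2|y|/\ell)^2}\geqslant\frac A{(1+4/\ell^2)(1+y^2)},\qquad\rho_2\leqslant\frac{K+\ell}{(1-\epsilon)(1+y^2)}.
\]
Thus $\rho_2\leqslant(1-\epsilon)\rho_1$. We have $|1+\psi(iy)|\geqslant c$, because $|\psi|\leqslant1-c$ for $|y|\leqslant4K$ and $|\arg\psi|<1$ for $|y|>4K$. Also $|\psi'(iy)|\leqslant C/(1+|y|)$. Consequently
\begin{equation}\label{rho}
\rho(y)\geqslant\frac{cK}{(1+|y|/K)^2},\qquad|\rho'(y)|\leqslant\frac{C\rho(y)}{1+|y|}.
\end{equation}
Let $\nu(y)=\pi^{-1}\int_{-\infty}^y\rho$. The Poisson formula gives $G(z)=\int(z-iy)^{-1}\rd\nu(y)$, and hence $\nu(\infty)=n-K-\ell$.

\medskip\noindent\emph{Step 2: discretisation.}
Let $y_j=\nu^{-1}(j-1/2)$ for $1\leqslant j\leqslant n-K-\ell$, and put
\[
Q(b)=(1+b)^{K+\ell}\prod_j(b+\epsilon-iy_j).
\]
This is a real polynomial of degree $n$ with all its zeros in the open left half-plane. Put $v(y)=\log(z-iy)-\log(z_0-iy)$ and $\delta(b)=\sum_jv(y_j)-\int v\,\rd\nu$. Since $\int v\,\rd\nu=\int_{z_0}^zG$ and $\psi$ vanishes to order $K$ at $z_0$,
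\begin{equation}\label{logQ}
\log\frac{Q(b)}{Q(1)}=A(b-1)+\delta(b)+O\big((b-1)^{K+1}\big)\qquad\text{as }b\to1.
\end{equation}
We claim that
\begin{equation}\label{delta}
|\delta(b)|\leqslant C/K\qquad\text{for }\re b\geqslant0,\ |b|\leqslant2K.
\end{equation}
Indeed, $\delta=-\int v'(y)s(\nu(y))\rd y$, where $s(x)=\lfloor x+1/2\rfloor-x$ is bounded and has a bounded primitive. We integrate by parts again on $|y|\leqslant K^2$ and use \eqref{rho}:
\[
|\delta|\leqslant\int_{|y|>K^2}|v'|\,\rd y+C\sum_\pm\frac{|v'|}{\rho}(\pm K^2)+C\int_{|y|\leqslant K^2}\Big(|v''|+\frac{|v'|}{1+|y|}\Big)\frac{\rd y}{\rho}.
\]
For $|y|\leqslant6K$ we have $\rho\geqslant cK$. The last bracket is at most $C|z-iy|^{-2}+C(1+y^2)^{-1}$, whose integral is bounded because $\re z\geqslant\epsilon$. For $|y|\geqslant6K$ we have $|v'|+|yv''|\leqslant CK/y^2$ and $1/\rho\leqslant Cy^2/K^3$. The total is $O(K^{-1}+K^{-2}\log K)$, which proves \eqref{delta}.

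\medskip\noindent\emph{Step 3: moving the zeros to the imaginary axis.}
Let $\sigma$ be a real polynomial of degree at most $K$ with $\sigma(1)=0$. With $\zeta=(1-b)/(1+b)$, let $u(\zeta)=1+\sum_{j=1}^Ku_j\zeta^j$ be the Taylor polynomial of $e^{2\sigma(b)-2\delta(b)}$ at $\zeta=0$. Its coefficients are real. The bound \eqref{delta} holds on $|\zeta|\leqslant1-1/K$. Parseval's identity and the Cauchy--Schwarz inequality then give
\[
\sum_{j=1}^K|u_j|\leqslant CK^{-1/2},
\]
provided that the coefficients of $\sigma$ are small enough, depending on $n$. So $u$ has no zero in the closed unit disc, and
\[
|u(e^{i\theta})|\geqslant\re u(e^{i\theta})\geqslant u(1)-CK^{-1/2}\min(1,K^2\theta^2).
\]
The normalised Fej\'er kernel $h(\zeta)=\ell^{-2}\sum_{0\leqslant j,j'<\ell}\zeta^{j-j'}$ satisfies $h(1)=1$ and $0\leqslant h(e^{i\theta})\leqslant1-c\min(1,K^2\theta^2)$ for $|\theta|\leqslant\pi$. Hence, for large $n$,
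\begin{equation}\label{uh}
|u(\zeta)|>u(1)h(\zeta)\geqslant0\qquad\text{for }|\zeta|=1,\ \zeta\ne1.
\end{equation}
Define
\[
p(b)=Q(b)^2u(\zeta),\qquad P(b)=p(b)+p(-b)-2u(1)h(\zeta)Q(b)Q(-b).
\]
The factor $(1+b)^{K+\ell}$ of $Q$ cancels all poles, and $b\mapsto-b$ corresponds to $\zeta\mapsto1/\zeta$. Thus $p$ is a real polynomial of degree $2n$ with all its zeros in the open left half-plane. Likewise $P$ is an even real polynomial of degree at most $2n$, and $P(0)=0$.

We now argue as in the Hermite--Biehler theorem. The phase $\vartheta(y)=\arg p(iy)$ increases from $0$ to $n\pi$ on $[0,\infty)$, and
\[
P(iy)=2|Q(iy)|^2\big(|u(\zeta)|\cos\vartheta(y)-u(1)h(\zeta)\big).
\]
By \eqref{uh}, $P(iy)$ has the sign $(-1)^j$ where $\vartheta=j\pi$, for $1\leqslant j<n$, and the sign $(-1)^n$ for large $y$. It therefore vanishes at $n-1$ points $0<\lambda_2<\dots<\lambda_n$. Counting the double zero at the origin, we obtain $P(b)=\mathrm{const}\cdot\prod_{j=1}^n(b^2+\lambda_j^2)$ with $\lambda_1=0$.

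\medskip\noindent\emph{Step 4: the sign changes.}
The last two terms in the definition of $P$ vanish to order at least $K+1$ at $b=1$. By \eqref{logQ} and the choice of $u$,
\[
P(b)=Q(1)^2e^{2A(b-1)+2\sigma(b)}+O\big((b-1)^{K+1}\big).
\]
It follows that
\[
\re\sum_j(\lambda_j+ib)^{-2}=\tfrac12(\log P)''(b)=\sigma''(b)+O\big((b-1)^{K-1}\big).
\]
For fixed $n$ the error is uniform in small $\sigma$, because $P$ depends continuously on $\sigma$ and $P(1)\ne0$. Choose $\sigma'(1)=0$ and $\sigma''(b)=\tau\prod_{j=1}^{K-2}(b-1-j\tau^2)$. At the points $1+(j+1/2)\tau^2$, for $0\leqslant j\leqslant K-2$, the function $\sigma''$ alternates in sign and is of order $\tau^{2K-3}$. The error there is $O(\tau^{2K-2})$. A small enough $\tau>0$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}(i)]
The upper bound follows from Proposition~\ref{upper}. For the lower bound we realise the numbers of Proposition~\ref{lower} as a spectrum, by a construction going back to Soules \cite{So}. Let $\Pi_j$ be the orthogonal projection onto the vectors of sum zero supported in $\{1,\dots,j\}$. These projections are nested, $\Pi_j$ has rank $j-1$, and each of them is a Laplacian. Hence
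\[
\Delta=\sum_{j=2}^n(\lambda_{n-j+2}-\lambda_{n-j+1})\Pi_j
\]
is a Laplacian with spectrum $\lambda_1,\dots,\lambda_n$. We conclude by letting $\epsilon\to0$.
\end{proof}

If the blocks may have different sizes, these examples can be made block tridiagonal. The distinct numbers $\lambda_j$ are the eigenvalues of a Jacobi matrix $T$ with negative off-diagonal entries, whose kernel is spanned by a positive vector $v$. A small change of the diagonal of $T$ makes the $v_i^2$ rational and preserves the sign changes. Take blocks of sizes $M_i$ proportional to $v_i^2$. For small $\gamma$, the profile $S_{xy}=(1-\gamma T)_{ij}/\sqrt{M_iM_j}$ is then stochastic, and its non-zero eigenvalues are those of $1-\gamma T$.

\subsection{Polynomial amplitude}\label{sub2}

\begin{proposition}\label{upper2}
Fix $a\geqslant0$. If $\mu$ is admissible and $|\mu|\leqslant n$, then $b^2\re\mathcal S_\mu(b)$ has at most $((1+2a)\pi^{-2}+o(1))\log^2n$ sign changes of amplitude $n^{-a}$, uniformly in $\mu$ as $n\to\infty$.
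\end{proposition}

\begin{proof}
At $b=e^t$ we have $b^2F'(b)=e^{X(t)}\Phi'(t)$. Let $t_0<\dots<t_k$ be points at which $\Phi'$ alternates in sign and $|\Phi'(t_j)|\geqslant n^{-a}e^{-X(t_j)}$. Choose a zero $s_j$ of $\Phi'$ in each interval $(t_{j-1},t_j)$. Fix a small $\epsilon>0$, on which the constants $c,C$ may depend.

The function $\Phi$ maps the strip $|\im t|<\pi/2$ into itself, so $|\Phi'(t)|\leqslant1/\cos(\im t)$ by the Schwarz--Pick lemma. Put $g_\epsilon(t)=g(t/(1-\epsilon))$. Dividing $\Phi'$ by the Blaschke factors of the strip $|\im t|<(1-\epsilon)\pi/2$, we get
\begin{equation}\label{blaschke}
\log|\Phi'(t)|\leqslant C-\sum_ig_\epsilon(t-s_i),\qquad t\in\mathbb R.
\end{equation}
Since $g_\epsilon(t)$ decreases with $|t|$ and the $s_i$ interlace the $t_i$,
\begin{equation}\label{potential}
\sum_{i\ne j}g_\epsilon(t_j-t_i)\leqslant a\log n+X(t_j)+C.
\end{equation}
We have $g_\epsilon(t)=\int_0^\infty(x-|t|)_+g_\epsilon''(x)\rd x$ with $g_\epsilon''>0$, and $\int_0^\infty x^2g_\epsilon''(x)\rd x=(1-\epsilon)\pi^2/2$. Choose $R>1$ such that the part of the last integral over $[1/R,R]$ is at least $(1-2\epsilon)\pi^2/2$, and put $\ell=R/\epsilon$.

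By \eqref{X}, $X$ takes its values in $[0,\log n]$. Cover this range by consecutive intervals of length $\ell$. Let $U$ be one of them, and let $m$ be the number of $t_j$ with $X(t_j)\in U$. We claim that, if $m$ exceeds a constant, the interval $X^{-1}(U)$ has length at most $\ell':=\ell/(1-\epsilon)$.

To see this, note that $X'(s_i)=1$, that $X'\geqslant0$, and that $X''$ is bounded. Two zeros $s_i$ at distance at least one thus have values of $X$ differing by at least $c$. The zeros in $X^{-1}(U)$, of which there are at least $m-1$, are therefore covered by $O(\ell)$ unit intervals. One of these contains at least $cm/\ell$ of them. For large $m$, \eqref{blaschke} gives $|\Phi'|\leqslant\epsilon$, and hence $X'\geqslant1-\epsilon$, within distance $3\ell$ of that unit interval. The claim follows because $X$ is monotone.

For such $U$, summing over the $m$ points in $X^{-1}(U)$, the Cauchy--Schwarz inequality gives
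\[
\sum_{i,j}(x-|t_i-t_j|)_+=\int\Big(\sum_j\mathbf 1_{[t_j,t_j+x]}\Big)^2\geqslant\frac{m^2x^2}{\ell'+x}.
\]
Multiply by $g_\epsilon''(x)$, integrate over $[1/R,R]$, and use \eqref{potential} for the terms $i\ne j$. The diagonal terms contribute at most $Cm$, so
\[
m\leqslant\frac{2(\ell'+R)}{(1-2\epsilon)\pi^2}\,(a\log n+\sup U+C).
\]
After increasing $C$, this holds for bounded $m$ too. Since $\ell'+R=(1+O(\epsilon))\ell$, summing over $U$ yields
\[
k\leqslant(1+O(\epsilon))\frac2{\pi^2}\Big(a+\frac12\Big)\log^2n+C\log n.
\]
As $\epsilon$ is arbitrary, the proposition follows.
\end{proof}

\begin{proposition}\label{lower2}
Fix $a\geqslant0$ and $0<\epsilon<1/10$, and put $\tau_n=n^{-\epsilon^2/2}$. For large $n$ there is a translation invariant Laplacian $\Delta$ on $\mathbb Z/n\mathbb Z$, with couplings $1+O(\tau_n)$ times those of $\Delta_0$, such that $\Theta_\Delta$ has at least
\begin{equation}\label{count}
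\frac{1-2\epsilon}{\pi^2}\big[(a+1-2\epsilon)^2-(a+\epsilon)^2\big]\log^2n-O(\log n)
\end{equation}
sign changes of amplitude $n^{-a}$ in the interval $[n^\epsilon,n^{1-2\epsilon}]$.
\end{proposition}

\begin{proof}
Constants may depend on $a$ and $\epsilon$. Fix an integer $p\geqslant(a+3)/\epsilon$. The continuous approximation of the eigenvalue counting function of $\Delta_0$ is $\mathcal N_0(\lambda)=\frac{2n}\pi\arcsin(\lambda/n)$, and
\[
F_0(b):=\int_0^n\frac{b\,\rd\mathcal N_0(\lambda)}{b^2+\lambda^2}=(1+b^2/n^2)^{-1/2}.
\]
We shall flatten $F_0$ and add an oscillation whose frequency in $\log b$ grows linearly.

\medskip\noindent\emph{Step 1: the perturbation.}
Let $T$ be the Taylor polynomial of order $p$ of $F_0-1$ at $0$. With $z=n^a(n^\epsilon+b)$, put
\[
B(b)=z^{\epsilon-1}\cos\Big(\frac{1-2\epsilon}\pi\log^2z\Big),\qquad\chi(b)=1-\big(1-(1+b/n^{1-\epsilon})^{-2p}\big)^p,\qquad D=(B-T)\chi.
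\]
Consider the sector $|\arg(b+n^\epsilon/2)|\leqslant\frac\pi2(1+\frac\epsilon2)$. There $|z|\geqslant n^\epsilon/4$ and $|\im\log^2z|\leqslant\pi(1+\epsilon/2)\log|z|$, so $|B|\leqslant|z|^{-\epsilon/2}\leqslant C\tau_n$. Writing $\xi=1+|b|/n^{1-\epsilon}$, we also have $|\chi|\leqslant C\xi^{-2p}$ and $|T|\leqslant Cn^{-\epsilon}\xi^p$. Hence, in the sector,
\begin{equation}\label{D}
|D(b)|\leqslant C\tau_n(1+|b|/n^{1-\epsilon})^{-p}.
\end{equation}
Within distance one of $[n^\epsilon,n^{1-2\epsilon}]$, both $\chi-1$ and $F_0-1-T$ are $O(n^{-p\epsilon})$. By Cauchy's estimate,
\begin{equation}\label{flat}
F_0'+D'=B'+O(n^{-p\epsilon})\qquad\text{on }[n^\epsilon,n^{1-2\epsilon}].
\end{equation}
Let $\mathcal N_1(\lambda)=\frac2\pi\int_0^\lambda\re D(iy)\,\rd y$, which is an odd function. The Poisson formula gives
\[
D(b)=\int_0^\infty\frac{b\,\rd\mathcal N_1(\lambda)}{b^2+\lambda^2},\qquad b>0.
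\]
Thus $\mathcal N_1(\infty)=\lim_{b\to\infty}bD(b)=0$, and \eqref{D} implies
\begin{equation}\label{tail}
|\mathcal N_1(\lambda)|\leqslant Cn^{1-p\epsilon}\qquad\text{for }\lambda\geqslant n/4.
\end{equation}

\medskip\noindent\emph{Step 2: the Laplacian.}
Take a smooth even function $\chi_0$ equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Put $\mathcal N(\lambda)=\mathcal N_0(\lambda)+\chi_0(\lambda/n)\mathcal N_1(\lambda)$. By \eqref{D} and Cauchy's estimates, the $j$th derivative of the second term is $O_j(\tau_n(n^\epsilon+|\lambda|)^{1-j})$. Since $\mathcal N_0'\geqslant2/\pi$, the function $\mathcal N$ is an increasing bijection of $[-n,n]$. Define
\[
\lambda(q)=\mathcal N^{-1}(nq/\pi)=n\sin(q/2)+n\,\delta(q),\qquad|q|\leqslant\pi.
\]
The function $\delta$ is smooth, odd and supported in $|q|\leqslant\pi/3$. Differentiating $\mathcal N(\lambda(q))=nq/\pi$ repeatedly gives
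\begin{equation}\label{symbol}
|\delta(q)|\leqslant C\tau_n|q|,\qquad|\delta^{(j)}(q)|\leqslant C_j\tau_n(n^{\epsilon-1}+|q|)^{1-j}\quad(j\geqslant1).
\end{equation}
It follows that $\int_0^\pi\delta(q)\cos(xq)\rd q=O(\tau_n/x^2)$ for $x\geqslant1$. To see this, split the integral at $q=1/x$ and integrate the outer part three times by parts. Combining this with the Fourier series of $|\sin(q/2)|$ and with $\lambda(0)=0$, we find
\[
|\lambda(q)|=\sum_{x\in\mathbb Z\setminus\{0\}}w_x(1-e^{iqx}),\qquad w_x=\frac{2n}{\pi(4x^2-1)}\big(1+O(\tau_n)\big).
\]
Let $\Delta$ be the Laplacian on the ring with $\Delta_{ij}=-\sum_{x\equiv i-j\ (\mathrm{mod}\ n)}w_x$ for $i\ne j$. Its eigenvalues are $|\lambda(q)|$, for $q\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. The case $\delta=0$ gives $\Delta_0$, so the couplings are as claimed.

\medskip\noindent\emph{Step 3: the correlation.}
Let $b\in[n^\epsilon,n^{1-2\epsilon}]$. The function $h(q)=\re(\lambda(q)+ib)^{-2}$ depends only on $\lambda(q)^2$, and it extends to a smooth $2\pi$-periodic function. By \eqref{symbol}, $|h^{(j)}|\leqslant C_jn^{(1-\epsilon)j}$ for every $j$. By Poisson summation, its sum over the $n$ values of $q$ differs from $\frac n{2\pi}\int_{-\pi}^\pi h$ by less than any power of $1/n$. Therefore
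\[
\re\mathcal S_\Delta(b)=\int_0^n\re\frac{\rd\mathcal N(\lambda)}{(\lambda+ib)^2}+O(n^{-p\epsilon})=F_0'(b)+D'(b)+O(n^{-p\epsilon}).
\]
In the last step we removed the cutoff $\chi_0$ by integrating by parts and using \eqref{tail}. With \eqref{flat} and the choice of $p$, we get
\[
\Theta_\Delta(b)=b^2B'(b)+O(n^{-a-1}).
\]
At consecutive zeros of the cosine in $B$, the sign of $B'$ alternates, and for large $n$
\[
b^2|B'(b)|=\frac{2(1-2\epsilon)}\pi\,\frac{b^2}{(n^\epsilon+b)^2}\,n^{-a}z^\epsilon\log z\geqslant2n^{-a}.
\]
The number of these zeros in $[n^\epsilon,n^{1-2\epsilon}]$ is given by \eqref{count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th}(ii)]
Combine Propositions~\ref{upper2} and~\ref{lower2}, letting $\epsilon$ tend to zero slowly enough with $n$. For $\Delta_0$, a standard trigonometric sum gives
\[
F(b)=\sum_{j=0}^{n-1}\frac b{b^2+n^2\sin^2(\pi j/n)}=\frac{\coth(n\operatorname{arsinh}(b/n))}{\sqrt{1+b^2/n^2}}.
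\]
This function has a negative derivative on $(0,\infty)$, so $\Theta_{\Delta_0}<0$.
\end{proof}

We finally return to the covariance at finite $M$.

\begin{corollary}\label{actual}
Fix $E\in(-2,2)$ and let $\mathcal C(\omega)=2\pi^2\omega^2\langle Y^\eta(E);Y^\eta(E+\omega)\rangle$ in the block model.

(i) For every fixed $n$ there is a Laplacian such that, with $\gamma=M^{-c_0/2}$, $\eta=M^{-c_0}$ and $M$ large enough, $\mathcal C$ changes sign at least $Z(n)$ times at separations $\omega\asymp\gamma$.

(ii) Let $n=\lfloor M^{c_0/5}\rfloor$, $\gamma=n^{-3}$ and $\eta=n^{-5}$. There are translation invariant Laplacians on the ring such that, as $M\to\infty$, $\mathcal C$ has at least $(\pi^{-2}-o(1))\log^2n$ sign changes of amplitude $1/2$ in the range $n^{-3}\sqrt{4-E^2}\leqslant\omega\leqslant2n^{-2}$.
\end{corollary}

\begin{proof}
For (i), take a Laplacian attaining $Z(n)$. For (ii), take those of Proposition~\ref{lower2} with $a=0$ and $\epsilon\to0$ slowly. They satisfy $\|\Delta\|\leqslant n$, and their points of alternation lie in $[1,n]$. In both cases \eqref{hyp} holds at the points of alternation, and the error in \eqref{corr} tends to zero there uniformly.
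\end{proof}

\section*{Appendix}

We prove \eqref{general} by the standard method of Gaussian integration by parts and concentration; see for instance \cite{PS}. We do not try to optimise $c_0$.

Let $G=(H-z)^{-1}$, and let $m$ be the solution of $1+zm+m^2=0$ with $|m|<1$. A prime denotes the same objects at a second point $z'$. We take $|z|,|z'|\leqslant4$ with imaginary parts of modulus at least $\eta_0/2$, where $\eta_0=M^{-c_1}$ and $c_1>0$ is small. Then $1-|m|\geqslant c\eta_0$. We write $O^*(x)$ for $O((N/(M\eta_0))^Cx)$ with an absolute constant $C$.

Put $g_x=G_{xx}$, $D_x=\operatorname{diag}(S_{xy})_y$ and $\Xi=\Tr G'-\E\Tr G'$. If a function of $H$ is $\Lambda$-Lipschitz in the Hilbert--Schmidt norm, its fluctuations in $L^4$ are $O(\Lambda M^{-1/2})$. Since $(Sg)_x=\Tr D_xG$ and $\Tr D_x^2\leqslant1/M$, the fluctuations of $g_x$, $(Sg)_x$ and $\Xi$ are respectively
\begin{equation}\label{fluct}
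O^*(M^{-1/2}),\qquad O^*(M^{-1}),\qquad O^*(1).
\end{equation}
Integration by parts in $1+zg_x=(HG)_{xx}$ gives $1+z\E g_x+\E[g_x(Sg)_x]=0$. The vector $v=\E g-m$ thus satisfies
\[
((1-m^2S)v)_x=m\,v_x(Sv)_x+O^*(M^{-3/2}).
\]
The inverse of $1-m^2S$ has norm at most $C/\eta_0$ on $\ell^\infty$. Continuity in $\im z$, starting from large $|\im z|$, gives $\|v\|_\infty=O^*(M^{-3/2})$ if $c_0$ and $c_1$ are small. Hence the first two bounds in \eqref{fluct} also hold for $g_x-m$ and $(Sg)_x-m$.

Next let $T_{xu}=\E(G'D_uG)_{xx}$. Integration by parts in $(HG'D_uG)_{xx}$ gives
\[
S_{ux}\E g_x+z'T_{xu}=-\sum_yS_{xy}\,\E\big[g_y'(G'D_uG)_{xx}+(G'D_uG)_{yy}\,g_x\big].
\]
As $\|G'D_uG\|=O^*(M^{-1})$, we obtain $(1-mm'S)T=mm'S+O^*(M^{-3/2})$ entrywise. Therefore
\[
\Tr T=\Tr\frac{mm'S}{1-mm'S}+O^*(M^{-1/2}).
\]
Integration by parts in $(HG)_{xx}\Xi$ gives
\[
z\,\E[g_x\Xi]+\E[g_x(Sg)_x\Xi]=-\partial_{z'}T_{xx}.
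\]
By \eqref{fluct}, the second term equals $m\E[g_x\Xi]+m\E[(Sg)_x\Xi]+O^*(M^{-3/2})$. We sum over $x$ and use $z+2m=-(1-m^2)/m$, $\partial_{z'}m'=m'^2/(1-m'^2)$, and Cauchy's estimate for the derivative of the error in $\Tr T$. This yields
\begin{equation}\label{resolvent}
\langle\Tr G;\Tr G'\rangle=\frac{mm'}{(1-m^2)(1-m'^2)}\Tr\frac{mm'S}{(1-mm'S)^2}+O^*(M^{-1/2}).
\end{equation}

It remains to pass to test functions. Convolving $\phi^\eta$ with the Poisson kernel of width $\eta_0$ replaces $Y^\eta(E)$ by
\[
\frac1\pi\int\phi^\eta(x-E)\im\Tr G(x+i\eta_0)\,\rd x.
\]
The derivative of the test function changes by $O(\eta^{-5/2}\eta_0^{1/2})$ uniformly. The Poincar\'e inequality gives $\operatorname{Var}\Tr f(H)\leqslant C(N/M)\|f'\|_\infty^2$, so the covariance changes by $O((N/M)\eta^{-5}\eta_0^{1/2})$.

At $z=-2\cos\theta\pm i0$ we have $m=e^{\pm i\theta}$ and $m/(1-m^2)=\pm i/(2\sin\theta)$. The main term of \eqref{resolvent}, evaluated on the real axis, therefore produces the kernel $\mathcal R$. For $z$ and $z'$ within distance $\eta+\eta_0$ of $E_1$ and $E_2$, we have $|1-mm's|\geqslant c\omega_*$ for all $s\in[-1,1]$, provided that $\eta_0\ll\eta$. Since $\Tr S$ and $\Tr S^2$ lie in $[0,N/M]$, the derivatives of the main term are $O((N/M)\omega_*^{-3})$ there. Altogether,
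\[
\langle Y^\eta(E_1);Y^\eta(E_2)\rangle=\mathcal R(E_1,E_2)+O\Big(\frac NM\frac{\eta}{\omega_*^3}+\frac NM\frac{\eta_0^{1/2}}{\eta^5}\Big)+O^*(M^{-1/2}).
\]
Choosing first $c_1$ small and then $c_0=c_1/14$ proves \eqref{general}.

\end{document}
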